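# Probability Matching in the Extreme Tail Limits: An Elementary Derivation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given that McRobie's two power-law predictors for the Generalised Pareto Distribution (GPD) match probability exactly in their respective limits $\xi\to\infty$ and $\xi\to-\infty$, for every sample size $N\ge3$ and every return level $T>N+1$. The original derivation passes through Lauricella functions. Here, all GPD samples are generated from one uniform sample, and the $|\xi|$-th root of each data spacing is taken. Both results then follow from the expected value of a monomial in independent variables.

The same argument decides when McRobie's interpolation between the two predictors is exact in both limits. It is so whenever its two tuning exponents are large enough, although some of the published values are too small for exactness in the bounded-tail limit.

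## 1 Introduction

This paper concerns the prediction of events larger than any yet observed. Given $N$ independent observations, a prediction $x_T$ is said to *match probability* at the return level $T$ if a further observation exceeds it with probability $1/T$, the probability being taken over both the data and the new observation. The sample maximum achieves this for $T=N+1$ under any continuous distribution. For higher levels a model of the tail is needed, and the usual choice is the GPD, with tail parameter $\xi$.

McRobie (2013b) proposed two families of location- and scale-invariant predictors for the three-parameter GPD. The main analytical result there is a pair of constraints on their exponents (Eqns. 13 and 18 of that paper), under which one family matches probability as $\xi\to\infty$ and the other as $\xi\to-\infty$. The constraints are found by expressing the density of the normalised data as a Lauricella function, transforming it, and approximating by unity under the integral sign. The bounded-tail case needs a second Lauricella function and a second approximation. The errors are not estimated, and the conclusions are checked by simulation.

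Later work on this problem has turned to numerical calibration at finite $\xi$ (McRobie 2014a, 2014b; Park et al. 2026). We know of no other derivation of the two constraints.

The approach here is to take the limit sample by sample, before anything is integrated, so that the density of the normalised data is never needed. The ingredients are not new. McRobie (2013a, Appendix 1) wrote GPD spacings in terms of uniform tail probabilities and split off their dominant factor, in order to avoid Lauricella functions in a proof of unbiasedness. The independence of ratios of uniform order statistics is classical (Malmquist 1950; Rényi 1953). The final averaging is of the kind used for exact prediction from exponential samples (e.g. Lawless 1977). The contribution of this paper is to show that these ingredients give both limits in a few lines each.

Sections 2–5, with the change of variables in Appendix 1, contain the whole proof. Section 6 goes further and finds the limiting behaviour of the interpolated predictor. The approximate matching reported by McRobie at finite $\xi$ and for other distributions is a numerical finding, and is not addressed here.

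## 2 The Normalised Data at Large $|\xi|$

Let $X_1<\dots<X_N$ be an ordered sample of size $N\ge3$ from

$$F(x)=1-\left(1+\xi\,\frac{x-\mu}{\sigma}\right)^{-1/\xi},\qquad \xi\ne0,$$

and let $x_{next}$ be a further independent observation. Writing $n=N-2$, define

$$t_j=\frac{X_{j+1}-X_1}{X_N-X_1},\quad \tau_j=1-t_j\quad(j=1,\dots,n),\qquad s=\frac{x_{next}-X_1}{X_N-X_1},\quad u=s-1 .$$

Their joint distribution does not depend on $\mu$ or $\sigma$, so we may take $\sigma=|\xi|$.

Let $G_1>\dots>G_N$ be an ordered sample from the uniform distribution on $(0,1)$, and let $U$ be one more independent uniform variable. We generate the data for all $\xi$ at once through the decreasing function $Q(g)=\mu+\sigma(g^{-\xi}-1)/\xi$, which inverts $1-F$:

$$X_i=Q(G_i),\qquad x_{next}=Q(U).$$

With the uniform variables held fixed, write

$$Z\rightsquigarrow z$$

if $Z>0$ for large $|\xi|$ and $Z^{1/|\xi|}\to z\in(0,\infty)$. This relation respects products and fixed real powers. For $h<g$, the spacing $Q(h)-Q(g)$ equals $\max(h^{-\xi},g^{-\xi})$ times $1-(h/g)^{|\xi|}$. The second factor tends to one, so

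$$Q(h)-Q(g)\ \rightsquigarrow\ \begin{cases}1/h & \text{as }\xi\to\infty,\\ g & \text{as }\xi\to-\infty.\end{cases}\tag{1}$$

If $Z\rightsquigarrow z$ and $Z'\rightsquigarrow z'\ne z$, then for all large $|\xi|$ we have $Z>Z'$ exactly when $z>z'$. By bounded convergence, **the event $Z>Z'$ may therefore be replaced by $z>z'$ in a limiting probability**, provided the tie $z=z'$ has probability zero.

Finally, put $q_0=G_1$ and $q_i=G_{i+1}/G_i$ for $1\le i\le N-1$. These ratios are independent, and $q_i$ has density $(N-i)q^{N-i-1}$ on $(0,1)$. Consequently

$$\mathbb E\left[G_N\prod_{i=1}^{N-1}q_i^{\,a_i}\right]=\frac1{N+1}\prod_{i=1}^{N-1}\left(1+\frac{a_i}{N+1-i}\right)^{-1}\tag{2}$$

whenever each bracket on the right is positive. Both statements are verified in Appendix 1.

## 3 The Predictors and Their Constraints

A function $s_T$ of the $t_j$ defines the prediction $x_T=X_1+(X_N-X_1)s_T$, which is exceeded when $s>s_T$. Fix $T>N+1$. The predictor matches probability in a given limit if $P(s>s_T)\to1/T$ there.

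McRobie's heavy-tailed predictor is $s_T=1+u_\alpha$, where

$$1+u_\alpha=\prod_{j=1}^n t_j^{-\lambda_j},\qquad \gamma_j=\lambda_1+\dots+\lambda_j ,$$

and its constraint is

$$\prod_{j=1}^{n}\left(1+\frac{\gamma_j}{N-j}\right)=\frac{T}{N+1}.\tag{3}$$

The bounded-tail predictor is $s_T=1+u_\beta$, where

$$u_\beta=\tau_n\,\frac{\tau^P}{1-\tau^P},\qquad \tau^P=\prod_{j=1}^n\tau_j^{\rho_j},\qquad \eta_k=\rho_{N-1-k}+\dots+\rho_n ,$$

and its constraint is

$$\prod_{k=1}^{n}\left(1+\frac{2\eta_k}{k+2}\right)=\left(1-\frac{N+1}{T}\right)^{-1}.\tag{4}$$

**Theorem.** *(i) If every $\gamma_j\ge-1$, then $P(u>u_\alpha)\to1/T$ as $\xi\to\infty$ if and only if Eqn. 3 holds.*

*(ii) If every $\eta_k\ge0$, and not all are zero, then $P(u>u_\beta)\to1/T$ as $\xi\to-\infty$ if and only if Eqn. 4 holds.*

The individual exponents $\lambda_j$ and $\rho_j$ may have either sign. The conditions on their partial sums are not stated in the original paper, but they hold for every scheme proposed there and cannot be relaxed (Appendix 3).

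Each constraint has a solution with equal positive exponents, since its left-hand side then increases continuously from $1$ to $\infty$ with the common exponent.

## 4 The Limit of Heavy Tails, $\xi\to\infty$

By Eqn. 1, $t_j\rightsquigarrow G_N/G_{j+1}=q_{j+1}\cdots q_{N-1}$. Collecting the powers of each ratio gives

$$1+u_\alpha\rightsquigarrow \frac1M,\qquad\text{where } M=\prod_{j=1}^n q_{j+1}^{\,\gamma_j}.$$

If $U>G_1$, then $s<0$ and the prediction is not exceeded. If $U<G_1$, then $s\rightsquigarrow G_N/U$. The tie $U=G_NM$ has probability zero, so

$$P(u>u_\alpha)\ \to\ P\big(U<G_1,\ U<G_NM\big)=\mathbb E\big[\min(G_1,\,G_NM)\big].\tag{5}$$

Since every $\gamma_j\ge-1$, we have $G_NM=G_2\prod_j q_{j+1}^{1+\gamma_j}<G_1$. The limit is therefore $\mathbb E[G_NM]$, and Eqn. 2 with $i=j+1$ gives

$$P(u>u_\alpha)\ \to\ \frac1{N+1}\prod_{j=1}^n\left(1+\frac{\gamma_j}{N-j}\right)^{-1}.$$

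This equals $1/T$ exactly when Eqn. 3 holds, proving (i). ∎

## 5 The Limit of Bounded Tails, $\xi\to-\infty$

By Eqn. 1, $\tau_j\rightsquigarrow G_{j+1}/G_1=q_1\cdots q_j$, and so

$$\tau^P\rightsquigarrow R,\qquad\text{where } R=\prod_{k=1}^n q_{N-1-k}^{\,\eta_k}<1 .$$

Hence $\tau^P\to0$ and $u_\beta\rightsquigarrow R\,G_{N-1}/G_1$.

If $U>G_N$, then $u<0$ and the prediction is not exceeded. If $U<G_N$, then $u\rightsquigarrow G_N/G_1=q_{N-1}G_{N-1}/G_1$. Now $q_{N-1}$ is uniform on $(0,1)$ and independent of $(G_{N-1},R)$. In particular the tie $q_{N-1}=R$ has probability zero, so

$$P(u>u_\beta)\ \to\ P\big(U<G_N,\ q_{N-1}>R\big)=\mathbb E\left[G_{N-1}\int_R^1q\,dq\right]=\mathbb E\big[G_N(1-R^2)\big].\tag{6}$$

The last step uses $\mathbb E[q_{N-1}]=1/2$. Applying Eqn. 2 to $\mathbb E[G_N]$ and to $\mathbb E[G_NR^2]$, with $i=N-1-k$, gives

$$P(u>u_\beta)\ \to\ \frac1{N+1}\left[1-\prod_{k=1}^n\left(1+\frac{2\eta_k}{k+2}\right)^{-1}\right].$$

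This equals $1/T$ exactly when Eqn. 4 holds, proving (ii). ∎

## 6 One predictor for both limits

Suppose now that Eqns. 3 and 4 hold with every $\gamma_j>0$ and every $\eta_k>0$, as they do for equal exponents. Let $\tilde t$ and $\tilde\tau$ be the geometric means of the $t_j$ and the $\tau_j$. For real tuning exponents $A$ and $B$, the interpolated predictor of McRobie (2013b) is $s_T=1+u_T$, with

$$u_T=f_1u_\alpha^*+f_2u_\beta^*,\qquad u_\alpha^*=\tilde\tau^Au_\alpha,\quad u_\beta^*=\tilde t^{\,B}u_\beta,\quad f_1=1-f_2=\frac{e^{\hat\xi}}{1+e^{\hat\xi}} .$$

Here $\hat\xi$ is the equally weighted mean of the elemental estimators of McRobie (2013a). In the present ordering,

$$\hat\xi=\frac{2}{n(n+1)}\sum_{a=1}^{n}\sum_{b=a+2}^{N}\left[(N-a)\log\frac{X_b-X_{a+1}}{X_b-X_a}-(N+1-b)\log\frac{X_{b-1}-X_a}{X_b-X_a}\right].\tag{7}$$

In each limit the weight on the unwanted predictor tends to zero. This alone is not enough, because that predictor may be exponentially larger than the wanted one. The rates are compared in Appendix 2, with the following result, in which $\delta$ is the Kronecker delta.

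**Proposition.** *The predictor $u_T$ matches probability as $\xi\to\infty$ if and only if*

$$c_j:=\gamma_j+\frac{Bj}{n}+\frac{2j(n+1-j)}{n(n+1)}-\delta_{jn}\ \ge\ 0\qquad(j=1,\dots,n),\tag{8}$$

*and as $\xi\to-\infty$ if and only if*

$$d_k:=\frac{Ak}{n}+\frac{2k(k+1)}{n(n+1)}+\delta_{kn}-1-\eta_k\ \ge\ 0\qquad(k=1,\dots,n).\tag{9}$$

*Where a condition fails, the limiting exceedance probability is strictly less than $1/T$.*

Both conditions hold if $B\ge1$ and $A\ge n\max_k(1+\eta_k)/k$. Thus, for every $N\ge3$ and $T>N+1$, **a single predictor of McRobie's form is exact in both limits**.

The values of $A$ in Table 3 of McRobie (2013b) were tuned at finite $\xi$, and they do not all satisfy Eqn. 9. For $n\ge2$ we have $d_1<0$ whenever $A\le n-4/(n+1)$, which covers the following entries.

| $N$ | $T/(N+1)$ | Largest tabulated $A$ | $n-4/(n+1)$ |
|---|---|---|---|
| 7 | 2 to 512 | 4.2 | 4.33 |
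| 15 | 2 to 4096 | 8 | 12.71 |
| 31 | 2 to 4096 | 13 | 28.87 |

With these values, $u_T$ is strictly conservative as $\xi\to-\infty$. Exactness can be restored by raising $A$. Alternatively, the geometric interpolation $(u_\alpha^*)^{f_1}(u_\beta^*)^{f_2}$ is exact in both limits for all $A$ and $B$ (Appendix 2). The effect of either change at finite $\xi$ has not been examined.

## 7 Summary

At large $|\xi|$, each GPD spacing is governed by just one of its two end points. The $|\xi|$-th roots of the power-law predictors therefore tend to monomials in independent ratios, and both constraint equations come from the single moment formula of Eqn. 2. The same observation gives the exact conditions under which the interpolated predictor inherits both limits.

## Appendix 1: Density and moments of the ratios

The vector $(G_1,\dots,G_N)$ has constant density $N!$ on the region $1>G_1>\dots>G_N>0$. The map $G_i=q_0\cdots q_{i-1}$ is a bijection from the open unit cube onto this region. Its Jacobian matrix is triangular, with determinant $G_1\cdots G_{N-1}=\prod_{i=0}^{N-1}q_i^{N-i-1}$. The joint density of the ratios is thus

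$$\prod_{i=0}^{N-1}(N-i)\,q_i^{N-i-1},$$

as claimed. Since $G_N=q_0\cdots q_{N-1}$, the left-hand side of Eqn. 2 is, with $a_0=0$,

$$\prod_{i=0}^{N-1}\mathbb E\big[q_i^{1+a_i}\big]=\prod_{i=0}^{N-1}\frac{N-i}{N+1-i+a_i}.$$

Taking out the factor $\prod_i (N-i)/(N+1-i)=1/(N+1)$ gives Eqn. 2.

## Appendix 2: Limits of the interpolated predictor

We first need the size of each predictor in the limit for which it was not designed. With $t_{n+1}=\tau_0=1$,

$$1+u_\alpha=\prod_{j=1}^n\left(\frac{t_{j+1}}{t_j}\right)^{\gamma_j},\qquad \tau^P=\prod_{i=1}^n\left(\frac{\tau_i}{\tau_{i-1}}\right)^{\eta_{N-1-i}} .$$

Hence $1+u_\alpha$ lies between $(1-\tau_1)^{-\min\gamma}$ and $(1-\tau_1)^{-\max\gamma}$, and $\tau^P$ lies between $(1-t_n)^{\max\eta}$ and $(1-t_n)^{\min\eta}$. Writing $\asymp$ for a ratio bounded between positive constants, it follows that

$$u_\alpha\asymp\tau_1\ \text{ as }\tau_1\to0,\qquad u_\beta\asymp 1/t_n\ \text{ as }t_n\to0.\tag{10}$$

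**Heavy tails.** Here every $t_j\to0$, so $\tilde\tau\to1$. Also $M<1$. Section 4 and Eqn. 10 give

$$u_\alpha\rightsquigarrow \frac1M,\qquad u_\beta\rightsquigarrow \frac1{q_{n+1}},\qquad \tilde t\rightsquigarrow\prod_{j=1}^n q_{j+1}^{\,j/n}.$$

By Eqn. 1, the two ratios of spacings in Eqn. 7 have root limits $1$ and $q_{b-1}$ respectively. There are $j$ terms with $b=j+2$, so

$$e^{-\hat\xi}\rightsquigarrow\prod_{j=1}^n q_{j+1}^{\,2j(n+1-j)/(n(n+1))}<1 .$$

Thus $f_1\to1$, and $f_2$ has the same root limit as $e^{-\hat\xi}$. Therefore

$$f_1u_\alpha^*\rightsquigarrow m,\qquad f_2u_\beta^*\rightsquigarrow mW,\qquad\text{where } m=\frac1M,\quad W=\prod_{j=1}^n q_{j+1}^{\,c_j}.$$

On the event $U<G_N$ we have $u\rightsquigarrow L$, with $L=G_N/U$.

**Bounded tails.** Here every $\tau_j\to0$, so $\tilde t\to1$. Section 5 and Eqn. 10 give

$$u_\beta\rightsquigarrow\prod_{k=1}^n q_{N-1-k}^{\,1+\eta_k},\qquad u_\alpha\rightsquigarrow q_1,\qquad \tilde\tau\rightsquigarrow\prod_{k=1}^n q_{N-1-k}^{\,k/n}.$$

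The two ratios in Eqn. 7 now have root limits $q_a$ and $1$. There are $k$ terms with $a=N-1-k$, so

$$e^{\hat\xi}\rightsquigarrow\prod_{k=1}^n q_{N-1-k}^{\,2k(k+1)/(n(n+1))}<1 .$$

Thus $f_2\to1$, and $f_1$ has the same root limit as $e^{\hat\xi}$. Therefore

$$f_2u_\beta^*\rightsquigarrow m,\qquad f_1u_\alpha^*\rightsquigarrow mW,\qquad\text{where } m=\prod_{k=1}^n q_{N-1-k}^{\,1+\eta_k},\quad W=\prod_{k=1}^n q_{N-1-k}^{\,d_k}.$$

On the event $U<G_N$ we have $u\rightsquigarrow L$, with $L=q_1\cdots q_{N-1}$.

**Comparison.** The root limit of a sum of two positive terms is the larger of their root limits, so in both cases $u_T\rightsquigarrow m\max(1,W)$. Ties have probability zero, since $L$ is strictly monotone in an independent continuous variable ($U$ or $q_{N-1}$) which appears in neither $m$ nor $W$. Sections 4 and 5 show that $P(U<G_N,\ L>m)=1/T$. Hence

$$P(u>u_T)\ \to\ \frac1T-P\big(U<G_N,\ m<L<mW\big).\tag{11}$$

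If every exponent in $W$ is non-negative, then $W\le1$ and the last term vanishes.

If some exponent is negative, taking the corresponding ratio small makes $W>1$. We can then place $L$ just above $m$, with $U<G_N$:

- In the heavy-tailed case $m>1$, and $L$ sweeps out $(1,\infty)$ as $U$ varies below $G_N$.
- In the bounded-tail case $m<q_1\cdots q_n$, and $L$ sweeps out $(0,\,q_1\cdots q_n)$ as $q_{N-1}$ varies. Any $U<G_N$ may then be chosen.

The event in Eqn. 11 is thus a non-empty open set of values of $(q_0,\dots,q_{N-1},U)$, and so has positive probability. This proves the Proposition. ∎

For the geometric interpolation, note that $u_\alpha^*$ and $u_\beta^*$ both have finite positive root limits, and that the weight on the wanted predictor tends to one. Hence $(u_\alpha^*)^{f_1}(u_\beta^*)^{f_2}\rightsquigarrow m$ in each case, and the limiting exceedance probability is $1/T$.

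## Appendix 3: The conditions on the partial sums

All the schemes of McRobie (2013b) have positive partial sums, except possibly that of Eqn. 16 there. That scheme may be written

$$\gamma_j=(N-j-1)(K-1)-1,\qquad K=\left[\frac{(N-1)T}{N+1}\right]^{1/n}>1 .$$

It has $\gamma_n<0$ when $K<2$, but every $\gamma_j>-1$, so the Theorem covers it.

Suppose now only that the relevant constraint holds with each factor on its left-hand side positive. This positivity is needed for the integrals that produce the constraints to converge, both here and in the original derivation.

If some $\gamma_j<-1$, then $G_NM/G_1=q_1\prod_jq_{j+1}^{1+\gamma_j}$ exceeds one with positive probability. Eqn. 5 holds for all real exponents, and its limit is then strictly less than $\mathbb E[G_NM]=1/T$.

If some $\eta_k<0$, then $R>1$ with positive probability. The argument for Eqn. 6 still applies on the event $R<1$, where $u_\beta>0$ for large $|\xi|$. Thus

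$$\liminf_{\xi\to-\infty}P(u>u_\beta)\ \ge\ \mathbb E\big[G_N(1-R^2)\,\mathbf 1_{R<1}\big]\ >\ \mathbb E\big[G_N(1-R^2)\big]=\frac1T .$$

In either case probability is not matched.
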